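# Large Counts in Self-excited Threshold Poisson Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large counts arise in the self-excited threshold Poisson autoregression. The lower regime of the model acts only after a small count, and we ask whether it can nevertheless produce the largest ones. The answer changes at an explicit critical value of its feedback coefficient. Below this value, a large count ends a geometric build-up, and the exponential and power factors of the stationary tail do not depend on the lower regime. Above it, a count of size $n$ follows a spell of order $\log n$ in which no count exceeds the threshold, and these factors do not depend on the upper regime. Exponential tilting and singularity analysis give asymptotic equivalents of the stationary probabilities in both phases. The distribution of the sample maximum is also obtained under the usual stability conditions, and the constants are evaluated for some published parameter sets.

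## 1 Introduction

Time series of counts are often modelled because their large values matter, as with outbreaks of disease or years with many major earthquakes. A standard model is the Poisson autoregression, whose intensity is linear in the previous intensity and the previous count; see Ferland et al. (2006) and Fokianos et al. (2009). Wang et al. (2014) studied its self-excited threshold version (SETPAR). Here the intensity is $\lambda_t=d_i+a_i\lambda_{t-1}+b_iY_{t-1}$, with $i=1$ if $Y_{t-1}\le r$ and $i=2$ otherwise. They proved stability and finiteness of all moments when $a_1<1$ and $a_2+b_2<1$, and applied the model to earthquake counts.

The ergodic theory of such models is well developed. Douc et al. (2013) obtained ergodicity by coupling, Doukhan and Neumann (2019) proved absolute regularity, Doukhan et al. (2023) allowed covariates, and Ma et al. (2025) added hysteresis. To our knowledge, however, the tail of the stationary distribution has not been determined, and nobody has asked which regime is responsible for it.

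One expects the upper regime to be responsible, since a small count is exponentially unlikely at a high intensity. We show that this is right when $a_1$ is below an explicit number $a_*>1$. This range includes all the models covered by Wang et al. (2014), however large $b_1$ is. When $a_1>a_*$ the expectation is wrong. A stationary process with exponential moments still exists, but its intensity reaches high levels by growing unseen during a run of small counts. In particular,
$$
\lim_{n\to\infty}\Pr(Y_{-1}\le r\mid Y_0=n)=\begin{cases}0,&a_1<a_*,\\ 1,&a_1>a_*.\end{cases}
$$
In each phase we find an asymptotic equivalent of $\Pr(Y_0=n)$. The one for the first phase appears to be new even for the linear model.

Tails have been studied in several neighbouring models. For real-valued threshold autoregressions with noise of exponential type, Brachner et al. (2009) found a tail proportional to that of the noise, whatever the partition into regimes. Basrak et al. (2013) treated heavy-tailed branching processes with immigration. Willmot (1990) and Valiquette et al. (2023) deduced the tail of a Poisson mixture from regularity assumptions on the tail of the mixing law. Those assumptions are not available here, because the law of the intensity is known only through its invariance equation.

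Our analysis of the first phase follows the method of Odlyzko (1982) for functional equations at a repelling fixed point. The periodic factors it produces are familiar in branching processes (Biggins and Bingham, 1993). The factor $\exp(\gamma\log^2n)$ of the second phase is typical of equations with a rescaled argument (Kato and McLeod, 1971).

Section 2 describes the model and its stationary tail. Section 3 treats the path around a large count and the sample maximum. Numerical examples are given in Section 4 and open problems in Section 5. All proofs are in the Appendix.

## 2 The model and its tail

Write $p(y\mid x)=e^{-x}x^y/y!$.

**Definition 2.1.** Let $d_i,a_i,b_i>0$ for $i=1,2$, let $r\ge0$ be an integer, and put
$$
f_y(x)=\begin{cases}d_1+a_1x+b_1y,&y\le r,\\ d_2+a_2x+b_2y,&y>r.\end{cases}
$$
In the SETPAR model, $Y_t$ has law $p(\cdot\mid\lambda_t)$ given $\lambda_t$ and the past, and $\lambda_{t+1}=f_{Y_t}(\lambda_t)$.

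We assume throughout that $a_2+b_2<1$, and place no restriction on the lower regime. The chain $\{\lambda_t\}$ then has an invariant probability measure. This follows from the weak Feller property and a drift inequality, as in Wang et al. (2014), whose existence argument does not use $a_1<1$. Let $\mu$ be any invariant probability measure; uniqueness will not be needed. Let $\{(\lambda_t,Y_t),t\in\mathbb Z\}$ be the corresponding stationary process, and put $p_n=\Pr(Y_0=n)$.

The function $\psi(u)=a_2u+e^{b_2u}-1$ is strictly convex and superlinear, with $\psi(0)=0$ and $\psi'(0)<1$. It therefore has a unique positive fixed point $s_*$, and $\psi(u)<u$ on $(0,s_*)$. Define
$$
a_*=1+\frac1{s_*},\qquad q=1-\frac1{\max(a_1,a_*)}.
$$
The constants of the first phase are
$$
\kappa=e^{b_2s_*},\qquad m=\psi'(s_*)=a_2+b_2\kappa>1,\qquad \alpha=\frac{d_2s_*}{\log m}.
$$
For $a_1\ge a_*$ we also put
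$$
h=\frac{d_1+b_1r}{a_1-1},\qquad \gamma=\frac{r}{2\log a_1},\qquad \beta=\frac{h+\log(q^r/r!)}{\log a_1}-\frac r2 .
$$

**Theorem 2.2.** *The following hold as $n\to\infty$.*

(i) *If $a_1<a_*$, there is a continuous, strictly positive function $H$ with period $\log m$ such that*
$$p_n\sim q^n\,n^{\alpha-1}H(\log n).$$

(ii) *If $a_1\ge a_*$, then $\log p_n=n\log q+\gamma\log^2n+O(\log n)$.*

(iii) *If $a_1>a_*$, there is a non-zero, locally finite measure $\sigma$ on $\mathbb R$, invariant under translation by $\log a_1$, such that*
$$
p_n\sim q^n\,n^{\beta-1}e^{\gamma\log^2n}\,U_n,\qquad U_n=\sqrt{\frac n{2\pi}}\int e^{-n(u-\log n)^2/2}\,\sigma(du).
$$

The constants $q,m,\alpha$ in (i) involve only the upper regime. Taking equal regimes gives the tail of the linear model. The constants $q=1-1/a_1$, $\beta$ and $\gamma$ in (iii) involve only the lower regime and the threshold.

**Remark.** The critical value has a simple heuristic explanation. Raising the intensity to $x$ through the upper regime has probability roughly $e^{-s_*x}$. Raising it through the lower regime requires small counts at intensities near $x/a_1,x/a_1^2,\dots$, which has probability roughly $e^{-x/(a_1-1)}$. The two exponents agree when $a_1=a_*$.

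**Corollary 2.3.** *For every $a_1>0$, $p_{n+1}/p_n\to q$ and $\Pr(Y_0\ge n)\sim p_n/(1-q)$.*

The factor $U_n$ is the solution of the heat equation with initial measure $\sigma$, evaluated at time $1/n$ and position $\log n$. It is therefore sensitive to the fine structure of $\sigma$. The next result shows that it cannot in general be replaced by a power of $n$ times a positive continuous periodic function of $\log n$. For $k>r$, let $x_k=(d_2+b_2k)/(1-a_2)$ be the fixed point of $f_k$.

**Theorem 2.4.** *Suppose that $a_1>a_*$ and that $p(k\mid x_k)>a_2$ for some $k>r$. Then the bounded sequence*
$$(\log p_n-n\log q-\gamma\log^2n)/\log n$$
*has no limit.*

## 3 The path around a large count

The two phases differ visibly in the observations that precede a large count. Let $\tau$ be the number of consecutive counts not exceeding $r$ immediately before time $0$.

**Theorem 3.1.** *Condition on $Y_0=n$ and let $n\to\infty$. Then $\lambda_0/n\to q$ in probability, and the following hold.*

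(i) *If $a_1<a_*$, then $Y_{-k}/n\to\kappa q\,m^{-k}$ in probability for each $k\ge1$.*

(ii) *If $a_1>a_*$ and $0<c_0<1/2$, then with probability tending to one*
$$
|\tau-\log_{a_1}n|\le4\log_{a_1}\log n
\qquad\text{and}\qquad
Y_{-k}=r\ \text{ for all }1\le k\le c_0\log_{a_1}n .
$$

Thus in the second phase the last counts before the jump all equal the threshold, although the intensity already has order $n$ at any fixed lag. By Corollary 2.3, the same statements hold given $Y_0\ge n$.

The decay after a large count has the same form in both phases, and a very high level is not reached again soon afterwards. Under the stability conditions of Wang et al. (2014), the sample maximum consequently behaves like that of independent counts, as studied by Anderson (1970).

**Theorem 3.2.** (i) *For every $a_1>0$ and $k\ge1$, conditionally on $Y_0=n$,*
$$Y_k/n\to(a_2q+b_2)(a_2+b_2)^{k-1}\quad\text{in probability}.$$

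(ii) *If $a_1<1$, then*
$$
\lim_{n\to\infty}\ \sup_{N\ge1}\Big|\Pr\Big(\max_{1\le t\le N}Y_t<n\Big)-\exp\Big\{-\frac{Nq^nn^{\alpha-1}H(\log n)}{1-q}\Big\}\Big|=0 .
$$

## 4 Numerical examples

Table 1 gives the constants for four parameter sets from Wang et al. (2014). All four lie in the first phase.

| Parameter set | $(d_2,a_2,b_2)$ | $a_*$ | $q$ | $m$ | $\alpha$ |
|---|---|---|---|---|---|
| Simulation 1 | (0.30, 0.40, 0.50) | 2.41 | 0.585 | 1.11 | 2.0 |
| Simulation 2 | (0.20, 0.20, 0.10) | 1.030 | 0.029 | 2.95 | 6.1 |
| Earthquakes, linear fit | (2.96, 0.47, 0.39) | 1.67 | 0.400 | 1.17 | 28 |
| Earthquakes, threshold fit | (14.30, 0.52, 0.001) | 1.0001 | 0.00012 | 4.50 | $7.9\times10^4$ |

*Table 1. Critical value and tail constants, rounded.*

The two earthquake fits have similar likelihoods but very different tails. Their large values of $\alpha$ suggest, however, that the limits are approached only far beyond the observed counts.

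The transition can lie very close to $a_1=1$. In Simulation 2, where $r=6$ and $a_1=0.8$, the count before a very large count $n$ is about $0.27n$. If $a_1$ is raised to $1.1$, that count equals $6$ with probability tending to one, and $q$ becomes $1/11$. If in addition $r=0$, then $x_1=0.375$ and $p(1\mid x_1)\approx0.258>a_2$, so Theorem 2.4 applies.

## 5 Discussion

Several questions remain open. At $a_1=a_*$ we have only the logarithmic estimate in Theorem 2.2(ii), and we have not described the path leading to a large count. The function $H$ and the measure $\sigma$ are constructed from $\mu$ and are not in closed form. It would be interesting to know when $\sigma$ has a continuous positive density, in which case $U_n$ is asymptotic to the value of that density at $\log n$. Finally, models of higher order may allow routes to a large count that alternate between the regimes.

## 6 Appendix

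Below, $C$ and $c$ are positive constants that may change from line to line, and bounds involving $n$ are for large $n$. For a measure $\nu$ we write $\nu(g)=\int g\,d\nu$ and $\nu(g;I)=\int_Ig\,d\nu$. The kernel of $\{\lambda_t\}$ is denoted by $\mathbf P$. The support of $\mu$ is unbounded and lies in $[d_0,\infty)$, where $d_0=\min(d_1,d_2)$.

Put $s=1/q-1$. Thus $s=s_*$ if $a_1\le a_*$, and $s=1/(a_1-1)\le s_*$ if $a_1\ge a_*$. Define
$$
\nu(dx)=e^{sx}\mu(dx),\qquad L(w)=\int e^{-wx}\nu(dx),\qquad Q_y(x)=p(y\mid x)e^{s\{f_y(x)-x\}} .
$$
Invariance of $\mu$ gives, for $g\ge0$,
$$
\nu(g)=\sum_{y\ge0}\int Q_y(x)\,g(f_y(x))\,\nu(dx).\tag{1}
$$
The term with index $y$ equals $E[e^{s\lambda_0}g(\lambda_0);Y_{-1}=y]$. Iterating (1) gives the corresponding formula for several prescribed counts.

Let $\phi(w)=s-\psi(s-w)$ and $\varepsilon_1=1-s(a_1-1)$. Then $\varepsilon_1>0$ if $a_1<a_*$, and $\varepsilon_1=0$ otherwise. Direct calculation gives
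$$
Q_y(x)=e^{s(d_1+b_1y)}\frac{x^y}{y!}e^{-\varepsilon_1x}\qquad(y\le r),\tag{2}
$$
$$
\sum_{y>r}Q_y(x)e^{-wf_y(x)}\le e^{d_2(s-w)}e^{-\phi(w)x}\qquad(w\in\mathbb R).\tag{3}
$$
Finally, with $g_n(x)=q^{-1}p(n\mid x/q)$, we have
$$
p(n\mid x)=q^{n+1}e^{sx}g_n(x),\qquad p_n=q^{n+1}\nu(g_n).\tag{4}
$$

### 6.1 Proof of Theorem 2.2

The proof uses three lemmas. Put $\gamma_0=\gamma$ if $a_1\ge a_*$, and $\gamma_0=0$ otherwise.

**Lemma 6.1.** *We have $L(w)<\infty$ for $w>0$, and $\nu[0,x]\le Cx^Ce^{\gamma_0\log^2x}$ for $x\ge1$.*

*Proof.* Let $0<u<s$ and $V(x)=e^{ux}$. As $x\to\infty$,
$$
\mathbf PV(x)/V(x)\le C(1+x)^re^{-\{1-u(a_1-1)\}x}+Ce^{-\{u-\psi(u)\}x}\to0 .
$$
Hence $\mathbf PV\le V/2+C$, and
$$
\mathbf P^jV\le2^{-j}V+C\qquad(j\ge0).\tag{5}
$$
Invariance and Jensen's inequality give $\mu(V\wedge M)\le\mu\{(2^{-j}V+C)\wedge M\}$. Letting $j\to\infty$ and then $M\to\infty$ shows that $\mu(V)<\infty$. This proves the first assertion.

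Fix $w\in(0,s)$, so that $\phi(w)>w$, and fix $m_1\in(1,\phi(w)/w)$. Put $M(x)=\nu[0,x]$, and apply (1) to the indicator of $[0,x]$, calling the variable of integration $z$.

- The terms with $y>r$ and $z\le x/m_1$ contribute at most $CM(x/m_1)$, by (3) at $0$ and $\phi(0)\ge0$.
- The terms with $y>r$ and $z>x/m_1$ contribute at most $C\int_{z>x/m_1}e^{wx-\phi(w)z}\nu(dz)\le CL(\phi(w)-m_1w)$, which is a constant.
- By (2), the terms with $y\le r$ contribute at most $C$ if $a_1<a_*$, and at most $Cx^rM(x/a_1)$ otherwise.

Therefore
$$
M(x)\le Cx^rM(x/a_1)1\{a_1\ge a_*\}+CM(x/m_1)+C .
$$
Let $\bar M(x)=Ax^Ke^{\gamma_0\log^2x}$. For $x\ge m_1$ we have $\bar M(x/m_1)\le m_1^{-K}\bar M(x)$. If $a_1\ge a_*$, then also $x^r\bar M(x/a_1)=a_1^{r/2-K}\bar M(x)$. Choose $K$ large and then $A$ large. Induction over geometrically growing intervals gives $M\le\bar M$ on $[1,\infty)$. ∎

**Lemma 6.2.** *Let $I_n=\{x:|x-qn|\le n^{1/2}\log^2n\}$. Then $\nu(g_n;I_n^c)\le e^{-c\log^4n}$.*

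*Proof.* By Stirling's formula, uniformly in $t>0$,
$$
g_n(qnt)=\frac{1+o(1)}{q\sqrt{2\pi n}}\,e^{-n(t-1-\log t)}.\tag{6}
$$
Thus $g_n\le e^{-c\log^4n}$ on $[0,2qn]\setminus I_n$, and $g_n(x)\le e^{-cx}$ for $x>2qn$. Now apply Lemma 6.1. ∎

**Lemma 6.3.** *For every sufficiently large integer $K$ there are $c,C$ such that $\mu[x-\epsilon,x+\epsilon]\ge c\epsilon^C$ for all $x\in J=[x_{r+1},x_K]$ and $0<\epsilon\le1$.*

*Proof.* Take $K$ with $\mu(J)>0$ and $a_2|J|\ge b_2$. The intervals $f_k(J)$, $r<k\le K$, have length $a_2|J|$ and are successive translates by $b_2$. The first begins at $x_{r+1}$ and the last ends at $x_K$, so their union is $J$.

Hence, for each $j$, the point $x$ lies in an interval $f_{k_j}\circ\dots\circ f_{k_1}(J)$ of length $a_2^j|J|$. By invariance this interval has measure at least $c_1^j\mu(J)$, where $c_1=\min\{p(k\mid z):r<k\le K,\ z\in J\}>0$. Take the least $j\ge0$ with $a_2^j|J|\le\epsilon$. ∎

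**Proof of part (i).** Here $s=s_*$ and $\kappa=1+(1-a_2)s$. Consequently
$$
Q_y(x)=m^\alpha p(y\mid\kappa x)\quad(y>r),\qquad \phi(w)=a_2w+\kappa(1-e^{-b_2w}).\tag{7}
$$
The entire function $\phi$ maps the half-plane $\Re w>0$ into itself. It fixes $0$ and $s$, with $\phi'(0)=m$ and $\phi'(s)=a_2+b_2$. By (1),
$$
L(w)=m^\alpha e^{-d_2w}L(\phi(w))+R(w)\qquad(\Re w>0),\tag{8}
$$
where
$$
R(w)=\sum_{y\le r}\int\big\{Q_y(x)e^{-wf_y(x)}-m^\alpha p(y\mid\kappa x)e^{-w(d_2+a_2x+b_2y)}\big\}\,\nu(dx).
$$
Both $Q_y(x)$ and $p(y\mid\kappa x)$ are $O(e^{-cx})$ for $y\le r$. Hence $R$ is analytic near $0$.

*Step 1: the singularity of $L$.* By the Koenigs–Poincaré linearization theorem (Milnor, 2006, §8), the limit $\chi(v)=\lim_j\phi^{\circ j}(m^{-j}v)$ is entire and satisfies $\chi(0)=0$, $\chi'(0)=1$ and $\chi(mv)=\phi(\chi(v))$. Its Taylor coefficients are real. Comparing them gives
$$\chi(v)=v-\frac{\kappa b_2^2}{2(m^2-m)}v^2+O(v^3).$$
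Hence $\Re\chi(it)>0$ for small real $t\ne0$. Also $\Re\chi(v)>0$ when $\Re v>0$, by the limit formula and the open mapping theorem.

Choose $\epsilon>0$ so that $\chi$ is injective and $R\circ\chi$ is analytic near $\{|v|\le\epsilon\}$, and so that $\Re\chi(it)>0$ for $0<|t|\le\epsilon$. By compactness there is a small $\delta>0$ such that $\Re\chi>0$ on
$$\Omega=\{v:\epsilon/m^2<|v|<\epsilon,\ |\arg v|<\pi/2+3\delta\}.$$
Put $D(v)=\exp\{-d_2\sum_{j\ge1}\chi(m^{-j}v)\}$, so that $D(mv)=e^{-d_2\chi(v)}D(v)$. Define
$$
R_1(v)=v^\alpha D(v)R(\chi(v)),\qquad B(v)=v^\alpha D(v)L(\chi(v))+\sum_{j\ge1}R_1(m^{-j}v).\tag{9}
$$
The function $B$ is analytic on $\Omega\cup\{\Re v>0,|v|<\epsilon\}$, and (8) gives $B(mv)=B(v)$ whenever both points lie in this set. This identity extends $B$ analytically to the sector $|\arg v|<\pi/2+3\delta$. Both $B(v)$ and $vB'(v)$ are bounded on smaller sectors.

Now solve (9) for $L(w)$, with $v=\chi^{-1}(w)=w\{1+O(w)\}$. This continues $L$ analytically to all small $w\neq0$ with $|\arg w|<\pi/2+\delta$. The sum in (9) is $O(|v|^\alpha)$, so in this region
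$$
L(w)=w^{-\alpha}B(w)+O(|w|^{\alpha'-\alpha}),\qquad\alpha'=\min(\alpha,1).\tag{10}
$$

*Step 2: the coefficients.* Let $\omega=2\pi/\log m$, and expand $B(w)=\sum_{k\in\mathbb Z}B_kw^{-i\omega k}$. Analyticity in the sector gives $|B_k|\le Ce^{-(\pi/2+2\delta)\omega|k|}$. By Stirling's formula, the series
$$H_0(u)=\sum_k\frac{B_ke^{i\omega ku}}{\Gamma(\alpha+i\omega k)}$$
converges absolutely. Thus $H_0$ is continuous with period $\log m$, and $\xi(x)=x^{\alpha-1}H_0(\log x)$ has Laplace transform $w^{-\alpha}B(w)$.

Put $w=(1-z)/q$. By (4), $L(w)=\sum_np_nq^{-n}z^n$. Since $g_n$ is the gamma density with shape $n+1$ and scale $q$, the coefficient of $z^n$ in $w^{-\alpha}B(w)$ is
$$q\int g_n(x)\xi(x)\,dx=q^\alpha n^{\alpha-1}\{H_0(\log qn)+o(1)\}.$$
The remainder in (10) is analytic on $\{z\ne1:|z|<1+\epsilon',\ |\arg(1-z)|<\pi/2+\delta\}$ for some $\epsilon'>0$. By the transfer theorem of Flajolet and Odlyzko (1990), a function that is analytic on such a domain and is $O(|1-z|^{-b})$ at $1$, with $b$ real, has coefficients $O(n^{b-1})$. Therefore
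$$p_n=q^nn^{\alpha-1}\{H(\log n)+o(1)\},\qquad H(u)=q^\alpha H_0(u+\log q).$$

*Step 3: positivity of $H$.* By (10), $m^{-j\alpha}L(m^{-j}w)\to w^{-\alpha}B(w)$ for $w>0$. By the continuity theorem for Laplace transforms (Feller, 1971, §XIII.1), the measures $m^{-j\alpha}\nu(m^j\,\cdot)$ converge vaguely to $\xi(x)\,dx$.

Consider the chain $X_{j+1}=d_2+a_2X_j+b_2Z_j$, where $Z_j$ is conditionally Poisson with mean $\kappa X_j$. The sequence $m^{-j}\{X_j+d_2/(m-1)\}$ is a non-negative martingale, so $m^{-j}X_j\to W$ almost surely. Let $S$ be the event that $Z_j>r$ for all $j$. Iterate (1), keep only the terms with $y>r$, and use (7) and Fatou's lemma. This gives the inequality of measures
$$
\xi(u)\,du\ge\int\Pr\nolimits_x(W\in du,\ S)\,\nu(dx).\tag{11}
$$
To see that the right side is non-zero, choose $\kappa'<\kappa$ with $m'=a_2+b_2\kappa'>1$. Chebyshev's inequality gives $\Pr(Z_j<\kappa'X_j\mid X_j)\le C/X_j$, and otherwise $X_{j+1}\ge m'X_j$. Hence $\Pr_x(S)\ge1-C/x$ for large $x$.

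By Poisson additivity, the chain started at $x>1$ is the sum of two independent chains. The first starts at $x-1$. The second starts at $1$ and has $d_2$ replaced by $0$; call its martingale limit $W'$. If $S$ occurs for the first chain, it occurs for the sum. So by (11), $\xi(u)\,du$ dominates the convolution of a non-zero, compactly supported measure with the law of $W'$.

Iterating the Laplace transform gives $Ee^{-vW'}=e^{-\chi(v)}$. Starting at $1/l$ would give $e^{-\chi(v)/l}$, so $W'$ is infinitely divisible. By the Schwarz lemma, $\phi^{\circ j}\to s$ geometrically fast, uniformly on compact subsets of $\Re w>0$. Since $\chi(m^jv)=\phi^{\circ j}(\chi(v))$, it follows that
$$\chi(v)\to s\quad(v\to+\infty),\qquad |s-\chi(it)|\le C|t|^{-c}\quad(|t|\ge1).$$
The first relation shows that $W'$ is compound Poisson, with a Lévy measure $\Lambda$ whose Laplace transform is $s-\chi$. The second shows that some convolution power $\Lambda^{*k}$ has a bounded continuous density.

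That density is positive on some interval $(u_1,u_2)$. So $\Lambda^{*kl}$ has a continuous density that is positive on $(lu_1,lu_2)$, and these intervals cover a half-line. The law of $W'$, which is $e^{-s}\sum_l\Lambda^{*l}/l!$, therefore dominates a positive multiple of Lebesgue measure on each compact subset of a half-line. The same is then true of $\xi(u)\,du$. By continuity and periodicity, $H_0>0$ everywhere. ∎

**Proof of part (ii).** Write $a=a_1$ and $T=f_r$, and let $T_*$ denote the image of a measure under $T$. Then $Tx+h=a(x+h)$, and $Q_r(x)=e^hx^r/r!$ by (2). With $\beta_0=\beta-2\gamma\log q$, define for $x>0$
$$
F(x)=(x+h)^{\beta_0}e^{\gamma\log^2(x+h)}\prod_{j\ge0}\Big(1+\frac h{T^jx}\Big)^r .
$$
Then $F(Tx)/F(x)=a^{\beta_0+r/2}x^r=Q_r(x)$. Moreover, with $C_0=q^{\beta_0}e^{\gamma\log^2q}$,
$$
F(x)\sim C_0\,n^\beta e^{\gamma\log^2n}\quad\text{uniformly on }I_n.\tag{12}
$$
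For $\tilde\nu(dx)=\nu(dx)/F(x)$, equation (1) becomes
$$
\tilde\nu=T_*\tilde\nu+\zeta,\tag{13}
$$
where the non-negative measure $\zeta$ collects the terms with $y\ne r$.

In Lemma 6.3 take $K$ with $x_K\ge Tx_{r+1}$. For large $n$ there is then a $j\geq0$ with $T^{-j}(qn)\in J$, and $a^j$ has order $n$. We have $\tilde\nu\ge T^j_*\tilde\nu$ by (13), and $\tilde\nu\ge c\mu$ near $J$. Hence
$$
\tilde\nu[qn-\sqrt n,\ qn+\sqrt n]\ge n^{-C}.\tag{14}
$$
With (6) and (12), this gives $\nu(g_n)\ge n^{-C}e^{\gamma\log^2n}$. Since $I_n\subset[0,n]$, Lemmas 6.1 and 6.2 give $\nu(g_n)\le n^Ce^{\gamma\log^2n}$. The result follows from (4). ∎

**Proof of part (iii).** Now $s<s_*$, so $\phi(0)>0$. Define $\eta(g)=E[e^{s\lambda_0}g(\lambda_0);Y_{-1}>r]$. By (3) with a small negative $w$, and by Lemma 6.1,
$$
\eta(x,\infty)\le Ce^{-cx}.\tag{15}
$$
We have $\zeta=\zeta_1+\zeta_2$, where $\zeta_2=\eta/F$ and
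$$
\zeta_1(g)=\sum_{y<r}\int e_y(x)g(f_y(x))\,\tilde\nu(dx),\qquad e_y(x)=\frac{Q_y(x)}{Q_r(x)}\,\frac{F(Tx)}{F(f_y(x))}.
$$
The measure $\zeta_2$ also satisfies a bound of the form (15). Since $Tx-f_y(x)=b_1(r-y)$, the ratio $F(Tx)/F(f_y(x))$ is bounded. Thus $e_y(x)\le C/x$ for $x\ge d_0$.

*Step 1: the periodic measure.* Let $\Delta_j=[T^j0,T^{j+1}0)$ and $u_j=\tilde\nu(\Delta_j)$. By (13), $u_j=\sum_{i=0}^j\zeta(\Delta_i)$. For large $j$ and $y<r$, the condition $f_y(x)\in\Delta_j$ implies $x\in\Delta_{j-1}\cup\Delta_j$. Hence
$$u_j\le u_{j-1}+Ca^{-j}u_j+\zeta_2(\Delta_j).$$
It follows that $u_j$ is bounded, so $\zeta$ is finite.

For any bounded set, $T^j_*\tilde\nu$ vanishes on it when $j$ is large. Iterating (13) therefore gives
$$\tilde\nu=\sum_{j\ge0}T^j_*\zeta\ \le\ \Pi:=\sum_{j\in\mathbb Z}T^j_*\zeta ,$$
where $\Pi$ is a $T$-invariant measure on $(-h,\infty)$. Put $\ell(x)=\log\{(x+h)/q\}$ and $\sigma=C_0\,\ell_*\Pi$. Since $\ell(Tx)=\ell(x)+\log a$, the measure $\sigma$ has period $\log a$ and finite positive mass per period. Moreover,
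$$U_n=C_0\Pi(G_n),\qquad G_n(x)=\sqrt{n/2\pi}\;e^{-n\{\ell(x)-\log n\}^2/2}.$$
By (14), $\Pi(G_n)\ge n^{-C}$. By periodicity, $\Pi(G_n;I_n^c)\le e^{-c\log^4n}$.

*Step 2: comparison of $\tilde\nu$ with $\Pi$.* Fix $c_0\in(0,1/2)$ and put $j_n=\lfloor c_0\log_an\rfloor$. We claim that
$$
\sum_{-\infty<j\le j_n}(T^j_*\zeta)(G_n;I_n)=o\{\Pi(G_n)\}.\tag{16}
$$
The sets $T^{-j}I_n$, $j\le j_n$, are disjoint and lie in $[cn^{1-c_0},\infty)$. So $\zeta_2$ contributes at most $C\sqrt n\exp(-cn^{1-c_0})$, which is negligible.

For $\zeta_1$, suppose that $j\le j_n$, $y<r$ and $T^jf_y(x)\in I_n$. Then $x\ge cna^{-j}$, so $e_y(x)\le Ca^j/n$. Also
$$T^{j+1}x-T^jf_y(x)=a^jb_1(r-y)=O(n^{c_0}).$$
Between these two points, $|(\log G_n)'|\le Cn^{-1/2}\log^2n$. Hence $G_n(T^jf_y(x))\le2G_n(T^{j+1}x)$, and
$$(T^j_*\zeta_1)(G_n;I_n)\le Ca^jn^{-1}(T^{j+1}_*\tilde\nu)(G_n)\le Ca^jn^{-1}\Pi(G_n).$$
The sum over $j\le j_n$ is at most $Cn^{c_0-1}\Pi(G_n)$. This proves (16), and in particular $\tilde\nu(G_n;I_n)\sim\Pi(G_n)$.

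*Step 3: conclusion.* In (6) we have $t-1-\log t=\frac12\log^2t+O(|t-1|^3)$ near $t=1$. Therefore $g_n\sim G_n/(qn)$ uniformly on $I_n$. By (4), Lemma 6.2 and (12),
$$
p_n\sim q^{n+1}\tilde\nu(Fg_n;I_n)\sim q^nn^{\beta-1}e^{\gamma\log^2n}\,C_0\Pi(G_n).
$$
This is the assertion. ∎

### 6.2 Proof of Corollary 2.3

Theorem 2.2 shows that, for every $a_1$,
$$\nu(g_n)\ge n^{-C}.\tag{17}$$
By Lemma 6.2, both $\nu(g_n)$ and $\nu(g_{n+1})$ are therefore asymptotic to their restrictions to $I_n\cup I_{n+1}$. On that set, $g_{n+1}(x)/g_n(x)=x/\{q(n+1)\}\to1$ uniformly. Hence $p_{n+1}/p_n\to q$ by (4). The second assertion follows by summation. ∎

### 6.3 Proof of Theorem 2.4

We have shown that $U_n\sim C_0qn\,\tilde\nu(g_n;I_n)$. Since $\sum_ng_n=1/q$,
$$\sum_{n=N}^{2N}U_n\le CN\,\Pi[qN/2,3qN]\le CN .$$
Thus $\liminf\log U_n/\log n\le0$.

Choose $\delta\in(0,1)$ and $\epsilon_0>0$ such that $p(k\mid x)\ge a_2^\delta$ whenever $|x-x_k|\le\epsilon_0$. This interval has positive $\mu$-measure by Lemma 6.3. Applying $f_k$ repeatedly and using invariance gives $\mu[x_k-\epsilon,x_k+\epsilon]\ge c\epsilon^\delta$ for $0<\epsilon\le\epsilon_0$.

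Take $n=\lfloor T^jx_k/q\rfloor$. As in (14), the interval of radius $\sqrt n$ about $T^jx_k$ has $\Pi$-measure at least $cn^{-\delta/2}$. On that interval $G_n\ge c\sqrt n$. Hence $U_n\ge cn^{(1-\delta)/2}$ along this subsequence, and $\limsup\log U_n/\log n>0$. Theorem 2.2(iii) completes the proof. ∎

### 6.4 Proof of Theorem 3.1

By (4), (17) and Lemma 6.2, $\Pr(\lambda_0\in I_n\mid Y_0=n)\to1$. This proves that $\lambda_0/n\to q$. Furthermore, for any event $A$ determined by the process before time $0$,
$$
\Pr(A,\ \lambda_0\in I_n\mid Y_0=n)\le n^C\,E[e^{s\lambda_0};A,\ \lambda_0\in I_n].\tag{18}
$$

(i) Fix $\epsilon>0$, and let $A_k$ be the event that $Y_{-k}\le r$ or $|Y_{-k}-\kappa\lambda_{-k}|>\epsilon\lambda_{-k}$. By (2), (7), the Cauchy–Schwarz inequality and the Poisson Chernoff bound, for small $\delta>0$,
$$\sum_{y\le r\ \text{or}\ |y-\kappa x|>\epsilon x}Q_y(x)e^{\delta f_y(x)}\le Ce^{-cx}.$$
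Hence $E[e^{(s+\delta)\lambda_0};A_1]<\infty$.

By (2), (3) and $\phi(0)=0$, there is a constant $C_1$ such that
$$E[e^{(s+\delta)\lambda_{t+1}}\mid\lambda_t]\le Ce^{(s+C_1\delta)\lambda_t}\qquad(0\le\delta\le1).$$
Induction on $k$ gives $E[e^{(s+\delta_k)\lambda_0};A_k]<\infty$ for some $\delta_k>0$. Then (18) shows that $\Pr(A_k\mid Y_0=n)\to0$.

Outside $A_k$ we have $|\lambda_{1-k}-d_2-m\lambda_{-k}|\le b_2\epsilon\lambda_{-k}$. As $\epsilon$ is arbitrary, induction gives $\lambda_{-k}/n\to qm^{-k}$ and $Y_{-k}/n\to\kappa qm^{-k}$.

(ii) Let $A=\{Y_{-1}=\dots=Y_{-j_n}=r\}$. Iterating (1) gives
$$E[e^{s\lambda_0}g(\lambda_0)/F(\lambda_0);A]=(T_*^{j_n}\tilde\nu)(g)=\sum_{j\ge j_n}(T^j_*\zeta)(g).$$
Take $g=Fg_n1_{I_n}$, and use (12), (16) and $g_n\sim G_n/(qn)$. This yields $\Pr(A,\lambda_0\in I_n\mid Y_0=n)\to1$.

For $y\le r$ we have $ax\le f_y(x)\le Tx$. Hence $\tau$ is finite and
$$a^\tau d_0\le\lambda_0\le a^\tau(\lambda_{-\tau}+h).$$
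It therefore suffices to show that $\lambda_{-\tau}\le\log^3n$ with conditional probability tending to one.

On $\{\tau=j,\ \lambda_0\in I_n\}$ we have $j\le C\log n$ and $Y_{-j-1}>r$, and all of $\lambda_{-j},\dots,\lambda_0$ are at most $n$. By (2) and (15),
$$
E[e^{s\lambda_0};\lambda_{-\tau}>\log^3n,\ \lambda_0\in I_n]\le\eta(\log^3n,\infty)\sum_{0\le j\le C\log n}(Cn^r)^j\le e^{-c\log^3n}.
$$
The result follows from (18). ∎

### 6.5 Proof of Theorem 3.2

(i) Given $Y_0=n$, Theorem 3.1 yields $\lambda_1/n\to a_2q+b_2$. The assertion follows by induction from the law of large numbers for Poisson variables.

(ii) Put $\bar p_n=\Pr(Y_0\ge n)$ and fix $b\in(a_2q+b_2,1)$. By the proof of (i) and Corollary 2.3, $\Pr(\lambda_1\le bn\mid Y_0\ge n)\to1$. Choose $t>0$ so small that $u=e^t-1$ satisfies $u<s$ and $bu<t$. By (5), for $x\le bn$ and all $k\ge1$,
$$\Pr(Y_k\ge n\mid\lambda_1=x)\le e^{-tn}(e^{ux}+C)\le e^{-cn}.$$
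Hence $\Pr(\max_{1\le k\le n^4}Y_k\ge n\mid Y_0\ge n)\to0$. Decomposing according to the last count that reaches $n$, we find that a block of length $n^4$ contains such a count with probability $\{1+o(1)\}n^4\bar p_n$.

Doukhan and Neumann (2019) proved that stationary first-order Poisson autoregressions have absolute regularity coefficients $O(\rho^{\sqrt k})$, with $\rho<1$, under two conditions. The maps $f_y$ must be uniformly contractive, which holds because $\max(a_1,a_2)<1$. The intensity must satisfy a linear drift inequality, which holds because $E(\lambda_1\mid\lambda_0=x)/x\to a_2+b_2<1$.

Fix $M$ and suppose that $N\bar p_n\le M$, so that $N\le e^{Cn}$. Divide $\{1,\dots,N\}$ into blocks of length $n^4$, gaps of length $n^3$, and a remainder shorter than $2n^4$. The gaps and the remainder contain a count of at least $n$ with probability at most $M/n+2n^4\bar p_n=o(1)$. Treating the blocks as independent causes an error of at most $CN\rho^{n^{3/2}}=o(1)$. Thus, uniformly over these $N$,
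$$\Pr\Big(\max_{1\le t\le N}Y_t<n\Big)=e^{-N\bar p_n}+o(1).$$
For larger $N$, both the probability and $e^{-N\bar p_n}$ are at most $e^{-M}+o(1)$, by monotonicity. Let $M\to\infty$, and apply Theorem 2.2(i) and Corollary 2.3. ∎
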